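# The Gain from Lifting in Joint KL: Minimax Rates for Every Parameter-Sharing Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the coupling of parameters across $H$ positions affects the joint Kullback–Leibler (KL) error of autoregressive learning. Xu, Yuan and Zhan (2026) analyze the two extreme couplings. For intermediate ones, they state that lifting to the product class improves on proper learning by a factor between $H$ and $H^2$. We determine the worst-case rates for every coupling pattern, up to a factor $\log H$, in terms of three entropies. Unrestricted learners pay the joint entropy of the pattern. Proper learners pay, on the hardest subclass, the sum of the Shannon entropies of the positions. In the realizable case, lifted learners pay only the joint entropy plus the sum of the *collision* entropies, a rate attained by a new estimator that squares bagging frequencies. We also prove that the largest possible gain from lifting is $\Theta(\sqrt H)$, with no logarithmic loss. No pattern gains more, and we construct one whose proper, lifted and unrestricted rates from $n$ sequences are $H^{3/2}/n$, $H/n$ and $\sqrt H/n$. Misspecification can remove this gain.

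## 1 Introduction

An autoregressive model uses one conditional distribution at each position of a sequence, and its architecture decides how these conditionals are tied together. They may be independent, identical, tied within blocks, or equal to a base model at all but a few positions. This choice affects how much data the model needs.

A policy $\pi=(\pi_1,\dots,\pi_H)$ defines the law $P^\pi(u_{1:H})=\prod_h\pi_h(u_h\mid s_h)$, where $s_h=u_{<h}$. Given $n$ independent sequences from $P^{\pi^\star}$ and a finite class $\Pi$, we want a guarantee of the form

$$
\mathrm{KL}(P^{\pi^\star}\|P^{\hat\pi})\le C_{\rm apx}\cdot\mathrm{OPT}+\text{estimation error},
\qquad \mathrm{OPT}=\min_{\pi\in\Pi}\mathrm{KL}(P^{\pi^\star}\|P^\pi).
$$

Xu, Yuan and Zhan (2026), henceforth XYZ, obtain $C_{\rm apx}=1+\varepsilon$ and estimation error of order $H\log(HK)/n$ for decomposable and fully shared classes with $K$ conditionals per position. For other classes they propose *lifting*, which drops the coupling and learns in the product class. Their Theorem 3.3 and Corollary 1 state that proper learners can suffer $\Omega(H^2\log|\Pi|/n)$, so that lifting gains a factor between $H$ and $H^2$. We ask: *which feature of the coupling determines the estimation error, and how much can lifting gain?*

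One line of earlier work describes the class only through its size. Log-loss training has realizable squared Hellinger error $O(\log|\Pi|/n)$ (Foster et al., 2024). A mixture of whole-sequence laws achieves the same rate in KL (Catoni, 1997; Yang and Barron, 1999), as Doron-Arad et al. (2026) note for autoregressive generators. Proper learners can instead suffer $\Omega(H/n)$ in KL because of rare prompts (Chen et al., 2025). Rohatgi et al. (2025) and Jiang et al. (2026) study the complementary question of approximation factors in Hellinger distance. These results do not give the KL rate of a general coupling.

A second line concerns classification. Improper learners can beat proper ones by a logarithm with binary labels (Bousquet et al., 2020), and by much more with many labels (Daniely and Shalev-Shwartz, 2014). Our extremal example is a random subclass of a multiclass construction of Daniely et al. (2011). Here labels are never observed, and every sample involves all $H$ positions. Table 1 summarizes the resulting rates.

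| Learner and setting | Lower bound on $n\times$ risk | Upper bound on $n\times$ risk |
|---|---|---|
| Proper, realizable, hardest subclass | $\Lambda_1/\log(2H)$ | $\Lambda_1$ |
| Lifted, misspecified, $C_{\rm apx}=1$ | $\Lambda_1/\log(2H)$ | $\Lambda_1$ |
| Lifted, realizable | $B+\Lambda_2/\log(2H)$ | $B+\Lambda_2$ |
| Unrestricted, either setting | $B$ | $B$ (classical) |

*Table 1. Worst-case rates for an arbitrary pattern, up to constants. Here $B$ is its log-cardinality, and $\Lambda_1,\Lambda_2$ are the largest sums of marginal Shannon and collision entropies. Sample-size conditions are in Section 4.*

### 1.1 Main Results and Takeaways

- **An oracle inequality for every coupling.** Empirical risk minimization (ERM) has estimation error $O(\Lambda_1/n)$ (Theorem 3.1). This removes the $\log H$ in the bound of XYZ and rules out their stated $H^2\log|\Pi|/n$ lower bound.

- **A lifted learner governed by collision entropy.** Squaring the frequencies with which labels are selected on random subsamples replaces $\Lambda_1$ by $B+\Lambda_2$ (Theorem 3.2).

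- **Lower bounds for every pattern.** Theorems 4.1–4.3 take an arbitrary pattern and find a hard problem inside it.

- **The largest gain from lifting is $\Theta(\sqrt H)$.** Theorem 5.1 gives the universal limit and an example attaining it.

Two consequences deserve emphasis.

**Full sharing explains the lifted rate.** Apart from $B$ and a factor $\log H$, the realizable lifted rate of a pattern is that of the hardest fully shared class embedded in it.

**Misspecification changes the estimation term.** For every constant $C_{\rm apx}$, there is a pattern on which lifted learners achieve $H/n$ under realizability but need an estimation term of $H^{3/2}/n$ without it.

## 2 Problem Setting

**Patterns.** A *pattern* is a finite set $\mathcal C\subseteq\Theta_1\times\dots\times\Theta_H$ of at least two *words*. We assume that every *label* $v\in\Theta_h$ occurs in some word. An *instantiation* specifies a finite token alphabet and a conditional $\pi_{h,v}(\cdot\mid s_h)$ for each label. It defines policies $\pi^\theta=(\pi_{h,\theta_h})_{h\le H}$, with laws $P^\theta$, and the class $\Pi=\{\pi^\theta:\theta\in\mathcal C\}$.

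Every finite class arises in this way. The decomposable pattern is $[K]^H$, and the fully shared pattern is its diagonal. We use the boundedness condition of XYZ.

**Assumption 1.** For all positions, labels, prefixes and tokens, $\pi^\star_h(u\mid s)\le e^G\pi_{h,v}(u\mid s)$.

We fix $G\ge\log 3$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $G$, and $C$ denotes an absolute constant.

**Entropies.** Write $\mathrm{Ent}_1(q)=-\sum_vq(v)\log q(v)$ and $\mathrm{Ent}_2(q)=-\log\sum_vq(v)^2$. For a distribution $\nu$ on $\mathcal C$, let $\nu_h$ be its $h$-th marginal. Define

$$
B=\log|\mathcal C|,\qquad \Lambda_j=\max_\nu\sum_{h=1}^H\mathrm{Ent}_j(\nu_h)\quad(j=1,2).
$$

Let $D$ be the Hamming diameter of $\mathcal C$ and $K=\max_h|\Theta_h|$. Then

$$
D\log2\le\Lambda_2\le\Lambda_1,\qquad B\le\Lambda_1\le H\log K\le HB.
$$

**Learners.** Learners know the instantiation and may randomize. A *proper* learner outputs a member of $\Pi$. A *lifted* learner outputs $\hat\pi_h=\sum_vq_h(v)\pi_{h,v}$, with probability weights that depend on the data but not on the test prefix. This includes both lifted algorithms of XYZ. An *unrestricted* learner outputs any policy.

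**Minimax risks.** For each type $\bullet\in\{\mathrm{prop},\mathrm{lift},\mathrm{all}\}$, let

$$
R_n^\bullet(\mathcal C)=\sup_{\text{instantiations}}\ \inf_{\text{learners of type }\bullet}\ \max_{\pi^\star\in\Pi}\ \mathbb E\,\mathrm{KL}(P^{\pi^\star}\|P^{\hat\pi}).
$$

The supremum covers instantiations in which every $\pi^\star\in\Pi$ satisfies Assumption 1. The misspecified risk $\widetilde R_n^\bullet$ replaces the inner maximum by the supremum of $\mathbb E\,\mathrm{KL}-\mathrm{OPT}$ over all $\pi^\star$ satisfying Assumption 1.

## 3 Upper Bounds for General Sharing Patterns

### 3.1 Proper Learning: Marginal Shannon Entropy

**Theorem 3.1 (ERM under arbitrary coupling).** *Suppose Assumption 1 holds, and let $\hat\pi$ minimize the empirical log-loss over $\Pi$. For $\varepsilon\in(0,1]$, with probability at least $1-\delta$,*

$$
\mathrm{KL}(P^{\pi^\star}\|P^{\hat\pi})\le(1+\varepsilon)\mathrm{OPT}+\frac{C(G+1)}{\varepsilon}\cdot\frac{\Lambda_1+D\log(1/\delta)}n .
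$$

*The bound also holds in expectation without the term $D\log(1/\delta)$.*

**Comparison with XYZ.** For both extreme patterns, the complexity term is $H\log(K/\delta)$. If at most $s$ positions may differ from a base policy, it is $O(s\log(eHK/(s\delta)))$.

Since $\Lambda_1\le HB$, proper learners never need $H^2B/n$ under Assumption 1. Corollary 1 of XYZ therefore cannot hold for fixed $G$ and growing $H$. Its Fano step bounds the error probability below by $1-H^2G^2/32-\log2/\log|\Pi|$, which is positive only when $HG=O(1)$.

**Mixture baselines.** The classical progressive mixture (Lemma D.2) can be applied to whole sequences, or separately at each position with the priors of Lemma D.3. This gives

$$
\widetilde R_n^{\rm all}\le\frac{B}{n+1},\qquad \widetilde R_n^{\rm lift}\le\frac{\Lambda_1}{n+1}.\tag{1}
$$

### 3.2 Improper Learning via Collisions

The *collision learner* splits the data in two and proceeds as follows.

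1. On $\lfloor n/2\rfloor$ sequences, compute the progressive mixture $Q$ of the laws $P^\theta$, with uniform prior.

2. For every subset $U$ of the remaining $k=\lceil n/2\rceil$ sequences, compute
$$
\theta(U)\in\arg\min_{\theta\in\mathcal C}\ \sum_{h=1}^H\ \prod_{i\in U}\frac{Q(u_h^i\mid s_h^i)}{\pi_{h,\theta_h}(u_h^i\mid s_h^i)},\tag{2}
$$
breaking ties by a fixed order on $\mathcal C$.

3. Let $f_h(v)$ be the fraction of subsets with $\theta_h(U)=v$. Draw $\hat\theta_h$ with probability proportional to $f_h(v)^2$, and output $(\pi_{h,\hat\theta_h})_{h\le H}$.

Equivalently, at each position the learner trains on two random subsamples and conditions on the two fits agreeing there.

**Theorem 3.2 (Collision entropy suffices).** *Suppose $\pi^\star\in\Pi$ and every member of $\Pi$ satisfies Assumption 1. The collision learner has*

$$
\mathbb E\,\mathrm{KL}(P^{\pi^\star}\|P^{\hat\pi})\le C\,\frac{B+(G+1)\Lambda_2}{n}.
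$$

**Relation to earlier methods.** Training on random subsamples is a form of bagging (Breiman, 1996), which is optimal for realizable binary classification (Larsen, 2023). The principle that a frequently returned hypothesis generalizes appears in Bun et al. (2020). Information bounds over subsamples (Steinke and Zakynthinou, 2020) charge the Shannon entropy of the selected label. Squaring reduces this charge to collision entropy, which is constant whenever one label has constant frequency.

**Core proof ideas.** Removing one sample changes the frequency of a popular label only slightly on average. This gives a leave-one-out bound at each position. The bound involves the training loss conditioned on a collision, and the conditioning event differs between positions. Objective (2) controls the exponential moments of all the positions' training losses together, so each conditioning costs only its collision entropy.

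## 4 Lower Bounds for General Sharing Patterns

We first show that no pattern is easier than its cardinality suggests.

**Theorem 4.1 (Unrestricted learners).** *For every pattern and every $n\ge B$,*

$$R_n^{\rm all}\asymp\widetilde R_n^{\rm all}\asymp B/n.$$

The difficulty is that a pattern may spread its entropy over many distance scales, so a packing at any one scale captures little of it. We assign random signal strengths to labels and select a subfamily on which the scales agree.

For the other learners we need two configurations. In a family of $N\ge2$ words, position $h$ is *private* to a word if no other member has the same label at $h$.

- An **$(N,m)$-star** is a family in which every word has at least $m$ private positions.
- An **$(N,m)$-block** is a family in which the same $m$ positions are private to every word.

A block is an embedded fully shared class. Let $W$ be the largest value of $m\log N$ over blocks in $\mathcal C$. In particular, $W\ge D\log2$ and $W\ge\log K$.

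**Theorem 4.2 (Lifted learners).** *For every pattern and every $n\ge B$,*

$$
R_n^{\rm lift}\gtrsim\frac Wn\gtrsim\frac{\Lambda_2}{n\log(2H)},
\qquad
\widetilde R_n^{\rm lift}\gtrsim\frac{\Lambda_1}{n\log(2H)}.
$$

For bounded $K$, inequality (7) below gives $\Lambda_2=O(D)$. The realizable lifted rate is then exactly $\Theta((B+D)/n)$.

Adding a word can help a proper learner by giving it another permitted output. We therefore state the proper bound for the hardest subpattern.

**Theorem 4.3 (Proper learners).** *For every pattern and every $n\ge|\mathcal C|B$,*

$$
\frac{\Lambda_1}{n\log(2H)}\lesssim\max_{\mathcal C'\subseteq\mathcal C}R_n^{\rm prop}(\mathcal C')\lesssim\frac{\Lambda_1}n .
$$

**Why stars are hard for proper learners.** The construction uses the asymmetry of KL. Each policy quickly ends the part of the sequence that would reveal its identity. Under a different policy that part often continues, so choosing the wrong policy is costly at all its private positions.

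## 5 From Entropy Bounds to the Gain from Lifting

A large star must contain a sizable block, because all its private sets lie in $[H]$. This limits the gap between proper and lifted learning.

**Theorem 5.1 (The largest gain is $\Theta(\sqrt H)$).**

*(a) For every pattern and every $n\ge B$, we have $R_n^{\rm prop}\lesssim\sqrt H\,R_n^{\rm lift}$.*

*(b) Fix $c\ge1$. For all sufficiently large $H$ there is a pattern such that, for every $n\ge\sqrt H$,*

$$
R_n^{\rm prop}\asymp\frac{H^{3/2}}n,\qquad R_n^{\rm lift}\asymp\frac Hn,\qquad R_n^{\rm all}\asymp\frac{\sqrt H}n .
$$

*The constants here may depend on $c$.*

*(c) For the same pattern and each such $n$, there is an instantiation on which every lifted learner has*

$$\mathbb E\,\mathrm{KL}(P^{\pi^\star}\|P^{\hat\pi})\ge c\cdot\mathrm{OPT}+\Omega(H^{3/2}/n)$$

*for some $\pi^\star$ satisfying Assumption 1.*

The pattern starts as a fully shared class with about $e^{\sqrt H}$ members. Each member is then replaced by a common default at a small random fraction of its positions. Part (c) shows that the realizability condition in Theorem 3.2 cannot be exchanged for any constant approximation factor.

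## 6 Conclusion

The worst-case joint-KL rates of a sharing pattern are governed by its joint entropy and its marginal Shannon and collision entropies. Lifting can improve the realizable rate by a factor of order $\sqrt H$ and by no more. It remains open to characterize the misspecified lifted rate of every pattern at a fixed $C_{\rm apx}>1$.

## A Proofs of the Upper Bounds

Put $\gamma=G+2$ and

$$z_{h,i}(v)=\log\frac{\pi_h^\star(u_h^i\mid s_h^i)}{\pi_{h,v}(u_h^i\mid s_h^i)},\qquad \kappa_h(v)=\mathbb Ez_{h,i}(v).$$

By the chain rule, any label vector $\theta$ has joint KL error $\sum_h\kappa_h(\theta_h)$.

### A.1 Proof of Theorem 3.1

Let $\bar\theta$ attain OPT, let $\hat\theta$ be the ERM, and let $\hat\kappa_h(v)=n^{-1}\sum_iz_{h,i}(v)$. With $\eta=\varepsilon/3$ and $\lambda=\eta/\gamma$, define

$$
X_{h,v}=\frac{\lambda n}2\Big[(1-\eta)\kappa_h(v)-\hat\kappa_h(v)+\hat\kappa_h(\bar\theta_h)-(1+\eta)\kappa_h(\bar\theta_h)\Big].
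$$

Lemma D.1 and Cauchy–Schwarz give $\mathbb Ee^{X_{h,v}}\le1$. Let $\nu$ attain $\Lambda_1$, and set

$$M=\sum_h\sum_{v\ne\bar\theta_h}\nu_h(v)e^{X_{h,v}}.$$

Then $\mathbb EM$ is at most the mean Hamming distance from $\theta\sim\nu$ to $\bar\theta$, so $\mathbb EM\le D$.

The set $F=\{h:\hat\theta_h\ne\bar\theta_h\}$ has at most $D$ elements. Pad the following sum with zeros to $D$ terms and apply Jensen's inequality:

$$
\sum_{h\in F}\big(X_{h,\hat\theta_h}+\log\nu_h(\hat\theta_h)\big)\le D\log(1+M/D).
$$

Outside $F$ we have $X_{h,\hat\theta_h}\le0$. Lemma D.3 and the ERM inequality $\sum_h\hat\kappa_h(\hat\theta_h)\le\sum_h\hat\kappa_h(\bar\theta_h)$ now give

$$
(1-\eta)\sum_h\kappa_h(\hat\theta_h)\le(1+\eta)\mathrm{OPT}+\frac2{\lambda n}\big[\Lambda_1+D\log(1+M/D)\big].
$$

Finally, $(1+\eta)/(1-\eta)\le1+\varepsilon$ and $D\log2\le\Lambda_1$. Markov's inequality for $M$ proves the probability bound, and Jensen's inequality proves the expectation bound. $\square$

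### A.2 Proof of Theorem 3.2

Condition on $Q$. Its conditionals are convex combinations of the $\pi_{h,v}$, so Lemma D.1 applies to $\log(\pi^\star_h/Q)$. Denote the mean of this log-ratio by $\kappa_h(Q)$. The hypotheses also give $|z_{h,i}(v)|\le G$.

Add one independent sequence to the second half of the data. Given these $k+1$ sequences, let $U$ be a uniform subset of $[k+1]$ and let $\nu$ be the law of $\theta(U)$. Put $e_h=\mathrm{Ent}_2(\nu_h)$. Since $\nu$ is supported on $\mathcal C$, we have $\sum_he_h\le\Lambda_2$.

**Step 1: stability of squared frequencies.** Fix $h$. On the support of $\nu_h$, define

$$
w(v)=e^{e_h}\nu_h(v)^2,\qquad b_i(v)=1-2\Pr_U(i\in U\mid\theta_h(U)=v).
$$

We use the standard level-one inequality. If $\xi$ is uniform on a sign cube and $b=\mathbb E[\xi\mid E]$, then

$$e^{\|b\|^2}\le\mathbb E[e^{\langle b,\xi\rangle}\mid E]\le e^{\|b\|^2/2}/\Pr(E).$$

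Thus $\sum_ib_i(v)^2\le2\log(1/\nu_h(v))$. Write $\|\cdot\|_w$ for the $L_2(w)$ norm. Jensen's inequality gives

$$
\sum_i\|b_i\|_w^2\le2\log\sum_v\frac{w(v)}{\nu_h(v)}=2e_h.\tag{3}
$$

When sample $i$ is withheld, the learner's frequencies are $\nu_h(v)(1+b_i(v))$. Its output distribution is therefore $wr_i^2$, where $r_i=(1+b_i)/\|1+b_i\|_w$. By the triangle inequality, $\Delta_i=r_i-1$ satisfies $\|\Delta_i\|_w\le2\|b_i\|_w$.

**Step 2: leave-one-out risk.** For $|z|\le G$ and $r=1+\Delta$,

$$
\begin{aligned}
r^2\Big(z-\frac{z^2}{2\gamma}\Big)-(1-b)z
&=rz(2\Delta+b)-\frac{r^2z^2}{2\gamma}-z\Delta(\Delta+b)\\
&\le\frac\gamma2(2\Delta+b)^2+G|\Delta|\,|\Delta+b|.
\end{aligned}
$$

Substitute $z_{h,i}(v)$, $r_i(v)$ and $b_i(v)$, and average over $v\sim w$. The right side is at most $19\gamma\|b_i\|_w^2$.

The distribution $wr_i^2$ does not depend on sample $i$. By Lemma D.1 and exchangeability, the first term on the left has expectation at least $\frac12\mathbb E\kappa_h(\hat\theta_h)$.

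Let $\mu_h$ be the law obtained by drawing $v\sim w$ and then a uniform $U$ with $\theta_h(U)=v$. Summing over $i$ and using (3) yields

$$
\frac{k+1}2\,\mathbb E\kappa_h(\hat\theta_h)\le2\,\mathbb E\,\mathbb E_{U\sim\mu_h}\sum_{i\in U}z_{h,i}(\theta_h(U))+38\gamma\,\mathbb Ee_h.\tag{4}
$$

**Step 3: training loss given a collision.** The density of $\mu_h$ relative to the uniform law is at most $e^{e_h}$. Hence every function $X$ of $U$ satisfies

$$
\mathbb E_{\mu_h}X\le e_h+\log\mathbb E_Ue^X.\tag{5}
$$

Write the training loss in (4) as $X_h+Y_h$, where

$$
X_h=\sum_{i\in U}\log\frac{Q(u_h^i\mid s_h^i)}{\pi_{h,\theta_h(U)}(u_h^i\mid s_h^i)},\qquad
Y_h=\sum_{i\in U}\log\frac{\pi_h^\star(u_h^i\mid s_h^i)}{Q(u_h^i\mid s_h^i)}.
$$

The true word is feasible in (2), so $\sum_he^{X_h}\le\sum_he^{-Y_h}$ for every $U$. For fixed $U$, the right side has expectation at most $H$. Using (5) and $\log x\le x-1$, we obtain

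$$\sum_h\mathbb E\,\mathbb E_{\mu_h}X_h\le\Lambda_2.$$

Applying (5) to $Y_h/\gamma$, followed by Jensen's inequality and Lemma D.1, gives

$$\mathbb E\,\mathbb E_{\mu_h}Y_h\le\gamma\,\mathbb Ee_h+2(k+1)\kappa_h(Q).$$

Sum (4) over $h$. The risk conditional on $Q$ is at most $C\gamma\Lambda_2/(k+1)+8\,\mathrm{KL}(P^{\pi^\star}\|Q)$. By Lemma D.2, the last divergence has expectation at most $2B/n$. $\square$

## B Proofs of the Lower Bounds

In every construction, tokens consist of bits in $\{\pm1\}$. The first token also carries a *prompt*, drawn before its bits from a law common to all labels. After a *null* prompt all bits are fair. Any bit not otherwise specified is fair. Under each label, at most one bit per token is biased, with mean in $[-\frac12,\frac12]$. Thus Assumption 1 holds with $G=\log3$. The use of rare prompts follows Chen et al. (2025).

### B.1 Proof of Theorem 4.1

**Lemma B.1 (Weighted packing).** *Let $\mathcal F$ be a family of $r$-element sets with $b=\log|\mathcal F|\ge30r>0$. There are nonnegative weights $w$ on the ground set and at least $e^{b/4}$ members such that $w(S)\le b$ for each, and $w(S\triangle T)\ge b/2$ for distinct ones.*

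*Proof.* Order the ground set. Let $S=(a_1<\dots<a_r)$ be uniform on $\mathcal F$, and put

$$w_j^S=\big\lfloor-\log\Pr(a_j\mid a_{<j})\big\rfloor.$$

Then $b-r\le\sum_jw_j^S\le b$. For every fixed $T\in\mathcal F$, we claim that

$$
\mathbb E\exp\Big(\sum_{j:a_j\in T}w_j^S\Big)\le4^r.\tag{6}
$$

The common elements define an order-preserving partial matching between the indices of $S$ and the elements of $T$. There are at most $4^r$ such matchings. For a fixed matching $j\mapsto t_j$, each factor $e^{w_j^S}\mathbf 1\{a_j=t_j\}$ has conditional mean at most one given $a_{<j}$. The product of these factors therefore has mean at most one. Summing over matchings proves (6).

Now draw independent weights with $\Pr(w(a)=j)=(1-e^{-1/8})e^{-j/8}$ for $j\ge0$. Call $S$ *consistent* if $w(a_j)=w_j^S$ for all $j$. Each set is consistent with probability at least $9^{-r}e^{-b/8}$. Fix weights for which at least this fraction of $\mathcal F$ is consistent.

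Repeatedly select a remaining consistent set $T$, and discard all consistent $S$ with $w(S\cap T)\ge b/2$. By (6), each step discards at most a $4^re^{-b/2}$ fraction of $\mathcal F$. We therefore select at least $36^{-r}e^{3b/8}\ge e^{b/4}$ sets. Any two satisfy $w(S\triangle T)\ge2(b-r)-b\ge b/2$. $\square$

The upper bound of the theorem is (1). For the lower bound, give token $h$ one bit for each label in $\Theta_h$. After a non-null prompt, label $v$ gives its own bit mean $\mu_{h,v}$.

Write $\mathrm{aff}(P,P')=\sum\sqrt{PP'}$. Relative to a fair bit, a bit with mean $\mu$ has KL divergence at most $\mu^2$ and affinity at most $e^{-\mu^2/8}$. Since KL dominates squared Hellinger distance, every $Q$ satisfies

$$\mathrm{KL}(P\|Q)+\mathrm{KL}(P'\|Q)\ge1-\mathrm{aff}(P,P').$$

Thus, if every test among a family errs with probability at least $1/4$, its minimax KL risk is at least $\frac18\min(1-\mathrm{aff})$, where the minimum is over distinct pairs.

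If $B$ is bounded by a constant, take two words and use no null prompts. Give one label that distinguishes them $\mu^2=1/(20n)$. Lemma D.4 gives risk $\Omega(1/n)$. We may therefore assume that $B$ is large. Take a maximal family of words with pairwise Hamming distances greater than $B/90$.

**Case 1: the family has at least $e^{B/2}$ words.** Keep $N=\lfloor e^{B/1440}\rfloor$ of them. Set all $\mu_{h,v}=1/2$, and make the prompt non-null with probability $1/(2n)$. Given a non-null prompt, their laws $P_i$ have pairwise affinity at most $e^{-B/1440}\le1/N$. For a uniform index $i$, one such sequence carries mutual information

$$
I=\log N-\mathbb E\log\sum_j\frac{P_j}{P_i}\ge\log N-2\log\mathbb E\sum_j\sqrt{\frac{P_j}{P_i}}\ge\log N-2\log2 .
$$

With probability at least $1/2$, all training prompts are null. The output is then independent of $i$, so its average KL error given a non-null prompt is at least $I$. The risk is at least $I/(4n)\gtrsim B/n$.

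**Case 2: the family is smaller.** By maximality, some ball of radius $B/90$, centered at a word $\theta^0$, contains at least $e^{B/2}$ words. For some $r\le B/90$, the number at distance exactly $r$ is $e^b$ with $b\ge B/3$. Apply Lemma B.1 to their sets $\{(h,\theta_h):\theta_h\ne\theta_h^0\}$.

Use no null prompts. Set $\mu_{h,v}^2=w(h,v)/(40n)$ on elements of the selected sets, and zero elsewhere. This is valid because these weights are at most $b\le n$. Each selected $n$-sample law has KL divergence at most $b/40$ from the all-fair law, so Lemma D.4 applies. The one-sample affinities are at most $e^{-b/(640n)}$. The risk is again $\Omega(B/n)$. $\square$

### B.2 Proof of Theorem 4.2

Let $d_0=\mathrm{KL}(\mathrm{Ber}(3/4)\|\mathrm{Ber}(1/2))=0.1308\ldots$

**Lemma B.2.** *Take $N\ge2$ words $\theta^i$ with sets of private positions $A_i$. Let $T\subseteq[H]$, $n\ge\log N$ and $p=\log N/(20n)$. There is an instantiation with $N$ data-generating policies such that the $i$-th has*

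$$\mathrm{KL}(P^{\pi^\star}\|P^{\theta^i})=pd_0|T\setminus A_i|,$$

*while every lifted learner has average risk at least*

$$p|T|\big(d_0-\tfrac14N^{-19/20}\big)\ge10^{-3}p|T|.$$

*Proof.* Each token has one bit. With probability $p$ the prompt is a uniform $b\in\{\pm1\}^N$, and otherwise it is null. The $i$-th data-generating policy uses mean $b_i/2$ throughout $T$. The label $\theta_h^i$ uses mean $b_i/2$ when $h\in T\cap A_i$. This proves the first claim.

Let $q_h(j)$ be the learner's weight on $\theta_h^j$ if $h\in A_j$, and zero otherwise. Its predicted mean at $h\in T$ is $\hat\mu=\frac12\sum_jq_h(j)b_j$. Since $\log(1+x)\le x$, its conditional KL error is at least $d_0-\hat\mu b_i/2$. Averaging over a fresh $b$ gives $d_0-q_h(i)/4$.

Let $i$ be uniform, and let $L$ count the non-null training prompts. Given the prompts, the data depend on $i$ through only $L$ bits. Any guess of $i$ therefore succeeds with probability at most $2^L/N$. Viewing $q_h$ as a randomized guess gives

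$$\mathbb Eq_h(i)\le(1+p)^n/N\le N^{-19/20}.$$

Sum over $T$ and multiply by $p$. $\square$

For a block attaining $W$, take $T$ to be its common private positions. The problem is realizable, so $R_n^{\rm lift}\gtrsim W/n$.

Let $V$ be the largest $m\log N$ over stars with $N\ge16H^2$, or zero if there are none. For such a star with $m\ge1$, take $T=[H]$. The average excess risk is at least

$$p\big(d_0m-\tfrac14HN^{-19/20}\big)\ge pd_0m/2.$$

Hence $\widetilde R_n^{\rm lift}\gtrsim(W+V)/n$. Parts (a) and (b) of Lemma C.1 complete the proof. $\square$

### B.3 Proof of Theorem 4.3

For each word $\theta^i$ of an $(N,m)$-star, choose a set $A_i$ of exactly $m\ge1$ private positions. Call its first $\ell=\min\{m,\lceil8\log(2H)\rceil\}$ elements the *gate* of that word.

**Lemma B.3.** *If a star $\mathcal S$ has $J$ distinct gates and $n\ge J\log N$, then $R_n^{\rm prop}(\mathcal S)\gtrsim m\log N/n$.*

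*Proof.* Put $p=\log N/(10n)$. For each gate $\Gamma$, with probability $p$ the prompt is $(\Gamma,b)$, where $b$ is uniform on $\{0,1\}^N$. Otherwise it is null. Word $i$ *fires* if its gate is $\Gamma$ and $b_i=1$.

Each token has one bit. The gate *closes* as soon as the running sum of the bits at positions in $\Gamma$ reaches $+1$. A position is *active* if the gate has not yet closed and the position lies in $\Gamma$ or after $\max\Gamma$.

At an active position $h$, a label uses mean $+1/2$ if it equals $\theta_h^i$ for a firing word with $h\in A_i$. All other labels use mean $-1/2$. Let $P^0$ use mean $-1/2$ at every active position. Because the designated positions are private, $P^{\theta^i}$ agrees with $P^0$ on prompts where $i$ does not fire.

The two biased bits have KL divergence $d=\frac12\log3$. Suppose $i$ is true and fires. The gate walk has drift $1/2$, so it takes at most two steps in expectation. By Hoeffding's inequality it stays open with probability at most $e^{-\ell/8}$. Therefore

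$$
\mathrm{KL}(P^{\theta^i}\|P^0)\le\frac p2\,d\,\big(2+(m-\ell)e^{-\ell/8}\big)\le p .
$$

By Lemma D.4, a proper learner selects a wrong word with average probability at least $1/4$.

For $j\ne i$, with probability at least $p/4$ word $j$ fires and word $i$ does not. Under $P^{\theta^i}$ the walk then steps up with probability $1/4$, so it never reaches $+1$ with probability at least $2/3$. On that event, the two conditionals differ at every position of $A_j$. The chain rule gives

$$\mathrm{KL}(P^{\theta^i}\|P^{\theta^j})\ge pmd/6.\qquad\square$$

Since $J\le|\mathcal C|$, Lemma B.3 gives a subpattern with proper risk $\gtrsim V/n$. Also $R_n^{\rm prop}\ge R_n^{\rm lift}\gtrsim W/n$. Lemma C.1(b) proves the lower bound. The upper bound follows from Theorem 3.1, since passing to a subpattern cannot increase $\Lambda_1$. $\square$

## C Combinatorial Estimates and Proofs for Section 5

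Let $m_N$ be the largest $m$ for which an $(N,m)$-block exists, or zero if there is none. Thus $m_2=D$.

**Lemma C.1.** *Every pattern satisfies:*

*(a) $\Lambda_2\lesssim\sum_{N\ge2}m_N/N\le W(1+\log H)$;*

*(b) $\Lambda_1\lesssim(W+V)\log(2H)$;*

*(c) $\Lambda_1\lesssim W\sqrt H$.*

*Proof.* We use two elementary facts, valid for $t\ge0$, $x\in(0,1]$ and every $\nu$:

$$
\min\{t,-\log x\}\le(1+t)(1-x),\qquad \sum_h\Big(1-\sum_v\nu_h(v)^2\Big)\le D.\tag{7}
$$

The last sum is the mean Hamming distance between two independent words.

(a) Fix $\nu$. By (7), $\sum_h\min\{\mathrm{Ent}_2(\nu_h),2\log2\}\le3D$. If $\mathrm{Ent}_2(\nu_h)\ge2\log N$, then $N$ independent words have distinct labels at $h$ with probability at least $1/2$. So there are at most $2m_N$ such positions. Integrating over entropy levels gives

$$\sum_h\mathrm{Ent}_2(\nu_h)\le3D+4\sum_{N\ge2}m_N/N.$$

Moreover, $m_N\le\min\{H,W/\log N\}$, and $m_N=0$ when $\log N>W$. Hence

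$$\sum_{N\ge2}m_N/N\le\int_0^W\min\{H,W/t\}\,dt=W(1+\log H).$$

(b) Let $\nu$ attain $\Lambda_1$. Call a label *$t$-light* if its marginal probability is at most $e^{-t}$. Let $g(t)$ be the expected number of $t$-light labels in a word, so that $\Lambda_1=\int_0^\infty g(t)\,dt$.

Set $t_0=16\log(2H)$ and $t_1=W+\log H$. By (7), the range $t\le t_0$ contributes at most $(1+t_0)D$. Since $g(t)\le HKe^{-t}$ and $\log K\le W$, the range $t\ge t_1$ contributes at most one. The remaining points with $g(t)<2$ contribute at most $2t_1$. Together these are $O(W\log(2H))$.

Consider $t\ge t_0$ with $g(t)\ge2$, and put $m=\lceil g(t)/2\rceil$. A word has at least $m$ light labels with probability at least $1/H$. Draw $N=\lfloor e^{t/4}\rfloor$ independent words conditioned on this event. The probability that a light label of one is repeated in another is at most $N^2H^2e^{-t}<1$. Thus an $(N,m)$-star exists, with $N\ge(2H)^4$ and $\log N\ge t/5$.

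It follows that $g(t)\le\min\{H,10V/t\}$. This proves (b), because

$$\int_0^{t_1}\min\{H,a/t\}\,dt\lesssim a\log(2H)\qquad\text{for every }a\ge W.$$

(c) Apply the counting argument of Kővári, Sós and Turán (1954) to the same star. Put

$$L=\log(eH/m),\qquad k=\min\{m,\lfloor\log N/(2L)\rfloor\}\ge1.$$

A uniform $k$-subset of positions is private to a given word with probability at least $\binom mk/\binom Hk\ge e^{-kL}\ge N^{-1/2}$. Some $k$-subset is therefore private to at least $\sqrt N$ words, which form a block. Consequently,

$$W\ge\frac t{10}\min\Big\{m,\frac t{20L}\Big\}.$$

Since also $m\le D$, we get

$$
g(t)\le\min\{H,20W/t\}+2\min\big\{D,\ eH\,e^{-t^2/(200W)}\big\}.
$$

Over $[0,t_1]$, the first term integrates to $O(W\log(2H))$ and the second to $O\big(D\sqrt{W\log(eH/D)}\big)$. Both are $O(W\sqrt H)$, because $D\lesssim W$ and $D\log(eH/D)\le H$. $\square$

**Proof of Theorem 5.1.** Part (a) follows from Theorems 3.1 and 4.2 and Lemma C.1(c):

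$$R_n^{\rm prop}\lesssim\Lambda_1/n\lesssim\sqrt H\,W/n\lesssim\sqrt H\,R_n^{\rm lift}.$$

For (b), put $\rho=10^{-3}/c$, $t=\sqrt H$, $N=\lfloor e^t\rfloor$ and $\ell=\lceil8\log(2H)\rceil$. Word $i\in[N]$ has label $i$ at the first $\ell$ positions. At each later position it independently has label $0$ with probability $\rho$, and label $i$ otherwise.

By a Chernoff bound, with probability at least $1-Ne^{-\rho H/3}$ every word has at most $2\rho H$ zeros.

At a later position, $k$ given words have distinct labels only if at most one label is zero. This has probability at most $k(1-\rho)^{k-1}$. Take $a=\lceil C_\rho(H/k^2+t)\rceil$, where $C_\rho$ is large enough in terms of $\rho$. A union bound over words and positions gives

$$
\Pr(m_k\ge\ell+a)\le e^{tk}\Big(\frac{eH}a\,k(1-\rho)^{k-1}\Big)^a\le e^{tk-\rho ka/2}\le e^{-tk}.
$$

For large $H$, we can therefore fix a pattern satisfying the bound on zeros and $m_k\le\ell+C_\rho(H/k^2+t)$ for all $k\ge2$. Lemma C.1(a) gives

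$$\Lambda_2=O_\rho\big(H+(\ell+t)t\big)=O_\rho(H).$$

Also $B\le\sqrt H$, $B\asymp\sqrt H$, $D\ge H/2$ and $\Lambda_1\le H^{3/2}$. Theorems 3.2, 4.1 and 4.2 now give the lifted and unrestricted rates.

The whole pattern is an $(N,\lceil H/2\rceil)$-star with the single gate $[\ell]$. Lemma B.3 and Theorem 3.1 give the proper rate.

For (c), apply Lemma B.2 with $T=[H]$. The average risk is at least $10^{-3}pH$. Every one of the data-generating policies has

$$c\cdot\mathrm{OPT}\le2c\rho d_0pH\le\tfrac12\cdot10^{-3}pH.$$

Since $pH\asymp H^{3/2}/n$, the claim follows. $\square$

## D Technical Tools

The following facts are standard. We include their short proofs.

**Lemma D.1 (Log-loss moments).** *Suppose $z\le G$ and $\mathbb Ee^{-z}\le1$, and let $\gamma=G+2$. Then $\mathbb Ez^2\le\gamma\mathbb Ez$. For $|\lambda|\le1/\gamma$,*

$$\mathbb Ee^{\lambda z}\le\exp\big((\lambda+\gamma\lambda^2)\mathbb Ez\big).$$

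*Proof.* Let $\psi(x)=e^x-1-x$. The ratio $\psi(x)/x^2$ is increasing and is at least $1/\gamma$ at $x=-G$. Thus $z^2\le\gamma\psi(-z)$, while $\mathbb E\psi(-z)\le\mathbb Ez$. If $\lambda z\le1$, then $\psi(\lambda z)\le\lambda^2z^2$. Otherwise $z<0$, and monotonicity gives $\psi(\lambda z)\le\lambda^2\psi(-z)$. Hence $\mathbb E\psi(\lambda z)\le\gamma\lambda^2\mathbb Ez$. $\square$

**Lemma D.2 (Progressive mixture; Catoni, 1997; see Audibert, 2009).** *Take finitely many conditional laws $p_v$ with prior $q$, and $n$ i.i.d. input–output pairs. Average the Bayesian posteriors after $0,\dots,n$ observations. For every $v$, the resulting mixture has expected conditional KL risk at most that of $p_v$ plus $\log(1/q(v))/(n+1)$.*

*Proof.* Add one observation. The product of the $n+1$ predictive probabilities is at least $q(v)$ times the likelihood of $p_v$. Take logarithms and expectations, and use convexity of log-loss. $\square$

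**Lemma D.3 (Maximum-entropy priors).** *If $\nu$ attains $\Lambda_1$, then $\sum_h\log(1/\nu_h(\theta_h))\le\Lambda_1$ for every $\theta\in\mathcal C$.*

*Proof.* The left side minus $\Lambda_1$ is the directional derivative of the objective from $\nu$ toward the point mass at $\theta$. It is nonpositive at a maximum. $\square$

Sums of marginal entropies play a related role in online combinatorial prediction (Koolen et al., 2010).

**Lemma D.4 (Testing).** *Let $N\ge2$, and suppose $\mathrm{KL}(P_i\|P_0)\le\frac1{10}\log N$ for all $i\in[N]$. Every test for a uniform index $i$ errs with probability at least $1/4$.*

*Proof.* For $N\ge4$, use Fano's inequality. For $N\le3$, Pinsker's inequality bounds the success probability by $1/N+\sqrt{(\log3)/20}<3/4$. $\square$

## E Limitations

The minimax rates, and hence the gain in Theorem 5.1, are worst cases over the instantiations of a pattern. A particular class may be easier or have a different ratio between its proper and lifted risks. The first three rows of Table 1 leave a factor $\log H$. Theorem 4.3 concerns the hardest subpattern at large $n$, although Theorem 5.1 needs neither restriction. The constructions use large finite token alphabets, and we make no claim that the collision learner is computationally efficient.
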